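# Scaling laws for the super-twisting distributed differentiator: A network-flow approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known gain conditions for the super-twisting distributed differentiator grow polynomially with the number $N$ of agents on a grid, and give no information when they are violated. We study the protocol with positive leakage and $C^3$ signals. On any connected undirected graph and for any gains, its error is bounded above and below in terms of the signal mismatch that a bounded flow cannot route. We then consider grids with ideal links, whose signals deviate from a common one by smooth, i.i.d., stationary Gaussian processes. The sign gain needed for exactness, with high probability over polynomial horizons, has order $(\log N)^{3/4}$ in the plane and $(\log N)^{1/2}$ in higher dimensions. With a large fixed sign gain $b$, the steady-state mean-square error on large grids is $\exp(-\Theta(b^{4/3}))$ and $\exp(-\Theta(b^2))$, respectively. Finally, for constant Gaussian offsets there is a critical dimension. Large fixed gains keep most agents in exact agreement on grids of any size in dimension three or more, whereas no fixed gains do so in the plane.

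## 1. Introduction

In distributed differentiation, each agent of a network holds a time-varying signal and must estimate the average of all the signals together with its derivative. Linear dynamic consensus protocols leave an error for general inputs (Kia et al., 2019). The EDCHO and REDCHO protocols (Aldana-López et al., 2021, 2022) remove it by placing sliding-mode terms on the links. At first order, these are the super-twisting terms of Levant (1998).

Aldana-López et al. (2026) proved global finite-time consensus for the first-order protocol, with a Lyapunov function built from a convex conjugate. Aldana-López (2026) extended the construction to every order. Both analyses measure the disturbance in the Euclidean norm. For local signals of unit size on an $m$-dimensional grid, the first-order result asks for a sign gain of order $N^{1/2+1/m}$. It also asks for a square-root gain above a threshold computed from the whole graph. Its authors observe that much smaller gains work in simulation, and leave sharper rules open. Behind this lies a more basic question: does exact differentiation scale to large sensor fields, and what does the protocol compute if its gains do not grow with the network?

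Several lines of earlier work bear on this question. Cut conditions are known for networks with total-variation or first-order sign coupling (Ben-Ameur et al., 2016; Coraggio et al., 2021). Dimension-dependent limits are known for linear consensus (Bamieh et al., 2012). In statistical physics, the competition between boundary forces and independent bulk forces is the Imry–Ma (1975) problem. The random-field Ising model is ordered in dimension three at weak disorder (Imbrie, 1985; Ding and Zhuang, 2024), and is not ordered in dimension two (Aizenman and Wehr, 1990). None of these results covers super-twisting dynamics.

This paper connects the differentiator to those problems. Throughout, the graph is fixed and undirected, and the leakage is positive.

- For $C^3$ signals, Theorem 1 bounds the error on both sides by static flow problems, with constants independent of the network size. For ideal links, it also gives an exactness condition that leaves the square-root gain free.
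- For smooth, independent, stationary Gaussian deviations on grids, Theorem 2 determines the order of the critical gain and the exponent of the error below it.
- For constant Gaussian offsets and ideal links, Theorem 3 shows that long-range exact agreement with fixed gains is possible in dimension at least three and impossible in dimension two.

Two known estimates on Gaussian sums over lattice sets are used without proof. They are stated in the Appendix.

### 1.1 Notation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be connected, with $N\ge2$ nodes, maximum degree $\Delta$, incidence matrix $\mathbf D$, Laplacian $\mathbf L=\mathbf D\mathbf D^\top$ and algebraic connectivity $\lambda$. The orthogonal projector onto $\mathcal X=\mathbb 1^\perp$ is $\mathbf P$. The Euclidean norm is $|\cdot|$, and $\operatorname{dist}$ is the corresponding distance. For $A\subseteq\mathcal V$, write $q(A)=\sum_{i\in A}q_i$, and let $\partial A$ be the set of edges leaving $A$.

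The maps $\lceil w\rfloor^{1/2}=|w|^{1/2}\operatorname{sign}(w)$ and $\operatorname{Sign}$, with $\operatorname{Sign}(0)=[-1,1]$, act componentwise. The symbol $\xi$ denotes a standard Gaussian vector. Positive constants $c,C$ may change from line to line.

## 2. Distributed Differentiation on Large Networks

Agent $i$ holds a signal $s_i\in C^3$ and seeks $\bar s=\frac1N\sum_is_i$ and $\dot{\bar s}$. The first-order REDCHO protocol is

$$
\begin{aligned}
\dot\eta_0&=a\mathbf D\lceil\mathbf D^\top\hat s_0+\nu\rfloor^{1/2}+\eta_1-\gamma\eta_0, &\hat s_0&=s-\eta_0,\\
\dot\eta_1&=b\mathbf D\sigma-\gamma\eta_1,\quad \sigma\in\operatorname{Sign}(\mathbf D^\top\hat s_0+\nu),\qquad &\hat s_1&=\dot s-\eta_1+\gamma\eta_0,
\end{aligned}\tag{1}
$$

with $a,b,\gamma>0$. In the notation of Aldana-López et al. (2026), $a=k_0\sqrt L$ and $b=k_1L$.

The measurable link error $\nu$ has one entry per edge and satisfies $\|\nu\|_\infty\le\delta\le1$. This covers the event-triggered implementation of that paper with constant threshold $\delta/2$. Links are *ideal* if $\nu=0$. Pathwise statements apply to every absolutely continuous solution, and expectations to any measurable choice of solutions.

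Define

$$e_0=\mathbf P\hat s_0,\qquad e_1=\mathbf P\hat s_1,\qquad \mathsf{Err}(t)=\frac1N\big(|e_1|^2+\gamma^2|e_0|^2\big).$$

If $\eta_0(0)=\eta_1(0)=0$, which we call *zero initialization*, then $e_0=\hat s_0-\bar s\mathbb 1$ and $e_1=\hat s_1-\dot{\bar s}\mathbb 1$. Otherwise these identities hold up to exponentially decaying terms.

The sign terms form a flow of size at most $b$ on each edge. Accordingly, let $\mathcal Z=\{\mathbf Df:\|f\|_\infty\le1\}$. For $q\in\mathcal X$, put

$$\|q\|_{\mathcal G}=\min\{\|f\|_\infty:\mathbf Df=q\}=\max_{\emptyset\ne A\subsetneq\mathcal V}\frac{|q(A)|}{|\partial A|}.\tag{2}$$

The equality is the max-flow min-cut theorem. The mismatch between the signals enters through

$$h_k=\gamma^{2-k}\Big(\frac{\mathrm d}{\mathrm dt}+\gamma\Big)^k\mathbf Ps,\quad k=1,2,3,\qquad d=h_2 .$$

These three vectors coincide when the mismatch is constant.

**Theorem 1.** *For every connected graph and all $a,b,\gamma>0$, the following hold.*

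1. *With zero initialization,*
$$\mathsf{Err}(t)\ge\frac{\operatorname{dist}(h_1(t),b\mathcal Z)^2}{2\gamma^2N}.$$

2. *From any initial state,*
$$\mathsf{Err}(t)\le\frac{48(1+a^2\Delta/b)}{\gamma N}\int_0^te^{-\gamma(t-\tau)/4}\operatorname{dist}\big(h_3(\tau),\tfrac b6\mathcal Z\big)^2\mathrm d\tau+C_1\sqrt\delta+C_0e^{-\gamma t/4}.$$
*Here $C_1$ depends only on $a,b,\gamma,\Delta$, and $C_0=C_1(1+\mathsf{Err}(0)+|d(0)|^2/N)$.*

3. *Let the links be ideal, $\epsilon\in(0,\frac12]$ and $T\le\infty$. If*
$$\|d\|_{\mathcal G}+\gamma^{-1}\|\dot d\|_{\mathcal G}\le(1-\epsilon)b\quad\text{on }[0,T),\tag{3}$$
*then, from any initial state, $\mathsf{Err}=0$ on $[T_*,T)$, where $T_*<\infty$ is given in (11). Conversely, $\mathsf{Err}=0$ on an open interval implies $\|d\|_{\mathcal G}\le b$ there.*

Now let $\mathcal G$ be the nearest-neighbor grid $\{1,\dots,n\}^m$, with $m\ge2$ and $N=n^m$. Set

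$$\theta=4/3\quad\text{if }m=2,\qquad\theta=2\quad\text{if }m\ge3.$$

**Assumption 1.** The signals are $s_i=s_{\rm c}+\zeta_i$, where $s_{\rm c}\in C^3$ is arbitrary. The $\zeta_i$ are independent copies of a nonzero, centered, stationary Gaussian process with $C^4$ paths.

Finite sums of sinusoids with suitable Gaussian coefficients are an example.

**Theorem 2.** *Let Assumption 1 hold on the grid, use zero initialization, and fix $\ell\ge1$. There are $c,C>0$, depending only on $m,\gamma,\ell$ and the law of $\zeta_1$, with the following properties.*

1. *Let the links be ideal and fix any $a>0$. If $b\ge C(\log N)^{1/\theta}$, then, with probability tending to one as $N\to\infty$, every agent outputs $\bar s(t)$ and $\dot{\bar s}(t)$ exactly for all $t\in[C\log N,N^\ell]$.*

2. *If $b\le c(\log N)^{1/\theta}$, then $\mathbb P(\mathsf{Err}(t)=0)\to0$ as $N\to\infty$, uniformly in $t$ and $a$.*

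3. *Fix $a>0$ and $b\ge C$. For all sufficiently large $N$,*
$$e^{-Cb^\theta}\le\inf_{t\ge0}\mathbb E\,\mathsf{Err}(t),\qquad\limsup_{t\to\infty}\mathbb E\,\mathsf{Err}(t)\le(1+a^2)e^{-cb^\theta}+C_1\sqrt\delta .$$

The proofs are given in Section 4. They use the variables $x=e_0$, $v=e_1+\gamma e_0$ and $w=\mathbf D^\top x$. By (1), these satisfy

$$\dot x=v-a\mathbf D\lceil w+\nu\rfloor^{1/2}-\gamma x,\qquad\dot v=d-b\mathbf D\sigma-\gamma v,\qquad\sigma\in\operatorname{Sign}(w+\nu).\tag{4}$$

## 3. Size-Independent Lyapunov Analysis

We treat (4) as a mechanical system in which the square-root term supplies Hessian damping, in the sense of Alvarez et al. (2002). The routable part of the disturbance is moved into the potential. This device, and the form of (3), come from the RISE controller of Xian et al. (2004).

### 3.1 Energy identities

In this section $d=d_0+g$, where $d_0$ is $C^1$, $g$ is continuous, and both take values in $\mathcal X$. Constants $C$ depend only on $a,b,\gamma,\Delta$.

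Fix $\delta\in(0,1]$ with $\|\nu\|_\infty\le\delta$. Regularize the square root by $\phi(r)=r/\sqrt{\max(|r|,\delta)}$, and let

$$U(x)=\sum_e\int_0^{w_e}\phi(r)\,\mathrm dr,\qquad G=\sum_ew_e\phi(w_e),\qquad\mathbf H=\operatorname{diag}(\phi'(w_e)),$$

with $\phi'(\pm\delta):=\delta^{-1/2}$. Then

$$0\le U\le G\le\|w\|_1^{3/2},\qquad\tfrac12\max(|w_e|,\delta)^{-1/2}\le H_e\le\delta^{-1/2}.$$

Define $y=v-a\nabla U(x)-\gamma x$, $z=\mathbf D^\top y$, and

$$
\begin{aligned}
\Phi&=b\|w\|_1-\langle d_0,x\rangle,\\
E&=\tfrac12|y|^2+\tfrac{\gamma^2}2|x|^2+a\gamma U+\Phi,\\
K&=\langle x,v\rangle-aU=\langle x,y+\gamma x\rangle+a(G-U).
\end{aligned}
$$

For ideal links, $\delta$ is a free parameter. As $\delta\to0$, the quantities $U,G,y,E,K$ converge locally uniformly along a solution. We refer to the limits as their values at $\delta=0$. There, $U=\frac23\sum_e|w_e|^{3/2}$ and $y=\dot x$.

**Lemma 1.** *Almost everywhere along (4),*

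$$\dot E\le-2\gamma|y|^2-\tfrac a2z^\top\mathbf Hz-\langle\dot d_0,x\rangle+\langle g,y\rangle+\rho,\tag{5}$$

$$\dot K\le|y|^2-\gamma^2|x|^2-a\gamma G-\Phi+\langle g,x\rangle+\rho,\tag{6}$$

*where $\rho=C\sqrt\delta\,\big(N(1+\|d_0\|_{\mathcal G})+\sqrt N(|x|+|y|)\big)$.*

*Proof.* Write $\dot x=y+\mu$, with $\mu=a\mathbf D(\phi(w)-\lceil w+\nu\rfloor^{1/2})$. Then $\|\mu\|_\infty\le2a\Delta\sqrt\delta$. Let $\chi=\operatorname{sign}(w)-\sigma$. Its entries are bounded by $2$ and vanish where $|w_e|>\delta$. With

$$F=\gamma^2x+a\gamma\nabla U+b\mathbf D\operatorname{sign}(w)-d_0,$$

we have

$$\dot v=-F+g+b\mathbf D\chi-\gamma y,\qquad\dot y=\dot v-(a\mathbf D\mathbf H\mathbf D^\top+\gamma\mathbf I)(y+\mu).$$

The corners of $\phi$ and $|\cdot|$ cause no difficulty, since $\dot w_e=0$ almost everywhere on each level set of $w_e$. Now substitute in

$$\dot E=\langle y,\dot y\rangle+\langle F,y+\mu\rangle-\langle\dot d_0,x\rangle,\qquad\dot K=\langle y+\mu,y+\gamma x\rangle+\langle x,\dot v\rangle.$$

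Using $\langle x,F\rangle=\gamma^2|x|^2+a\gamma G+\Phi$, we obtain

$$
\begin{aligned}
\dot E={}&-2\gamma|y|^2-az^\top\mathbf Hz-\langle\dot d_0,x\rangle+\langle g,y\rangle\\
&+b\langle z,\chi\rangle-az^\top\mathbf H\mathbf D^\top\mu+\langle F-\gamma y,\mu\rangle,\\
\dot K={}&|y|^2-\gamma^2|x|^2-a\gamma G-\Phi+\langle g,x\rangle+\langle\mu,y+\gamma x\rangle+b\langle w,\chi\rangle .
\end{aligned}
$$

On each edge, Young's inequality gives

$$b|z_e\chi_e|\le\tfrac a4H_ez_e^2+\tfrac{4b^2}a\sqrt\delta,\qquad aH_e|z_e(\mathbf D^\top\mu)_e|\le\tfrac a4H_ez_e^2+16a^3\Delta^2\sqrt\delta .$$

The remaining error terms are bounded by $\rho$, because $|w_e\chi_e|\le2\delta$ and $\|F\|_1\le C\big(N(1+\|d_0\|_{\mathcal G})+\|x\|_1\big)$. ∎

### 3.2 Convergence under a routable disturbance

The Lyapunov function candidate is

$$V=E+\gamma K+b\delta=\tfrac12|y+\gamma x|^2+\gamma^2|x|^2+a\gamma G+\Phi+b\delta.\tag{7}$$

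For the rest of this section, suppose that $d_0$ satisfies (3), and write $b_\epsilon=\epsilon b$. By (2), $\Phi\ge(b-\|d_0\|_{\mathcal G})\|w\|_1$. Hence

$$\max(\|w\|_1,\delta)\le V/b_\epsilon.\tag{8}$$

**Lemma 2.** *Almost everywhere,*

$$\dot V\le-\epsilon\gamma V-\tfrac a2z^\top\mathbf Hz+|g|\sqrt{2V}+C\sqrt\delta\,(N+\sqrt{NV}).\tag{9}$$

*Proof.* Condition (3) gives

$$|\langle\dot d_0,x\rangle|\le\gamma\big((1-\epsilon)b-\|d_0\|_{\mathcal G}\big)\|w\|_1\le\gamma(1-\epsilon)\Phi.$$

Adding $\gamma$ times (6) to (5) therefore yields

$$\dot V\le-\gamma\big(|y|^2+\gamma^2|x|^2+a\gamma G+\epsilon\Phi\big)-\tfrac a2z^\top\mathbf Hz+\langle g,y+\gamma x\rangle+(1+\gamma)\rho.$$

By (7), $V-b\delta\le|y|^2+2\gamma^2|x|^2+a\gamma G+\Phi$. Since $\epsilon\le\frac12$, the bracket is at least $\epsilon(V-b\delta)$. Finally, $|y+\gamma x|\le\sqrt{2V}$ and $|x|+|y|\le C\sqrt V$. ∎

The rate $\epsilon\gamma$ depends on neither the graph nor $a$. These enter only in the passage to finite-time convergence, through the constant $\kappa$ defined by

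$$\frac1\kappa=\frac6{a\lambda\sqrt{b_\epsilon}}+\frac3{b_\epsilon\sqrt\lambda}+\frac{2a}{b_\epsilon^{3/2}}.\tag{10}$$

**Lemma 3.** *Let the links be ideal and $|g|\le\kappa/10$ on $[t_0,T)$. Then $x=v=0$ on $[t_0+18\sqrt{V(t_0)}/\kappa,\,T)$, where $V$ is evaluated at $\delta=0$.*

*Proof.* Take $\delta>0$ and set $W=V^{3/2}+\kappa K$. From (8), $|x|\le V/(b_\epsilon\sqrt\lambda)$. Thus

$$|K|\le\Big(\frac{\sqrt2}{b_\epsilon\sqrt\lambda}+\frac a{b_\epsilon^{3/2}}\Big)V^{3/2},$$

and $\frac12V^{3/2}\le W\le\frac32V^{3/2}$. Since $y\in\mathcal X$, (8) also gives $z^\top\mathbf Hz\ge\frac\lambda2\sqrt{b_\epsilon/V}\,|y|^2$. By (9) and (6),

$$
\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}V^{3/2}&\le-\tfrac38a\lambda\sqrt{b_\epsilon}\,|y|^2+\tfrac3{\sqrt2}|g|V+o(1),\\
\dot K&\le2|y|^2-\tfrac12V+|g||x|+o(1),
\end{aligned}
$$

where $o(1)\to0$ locally uniformly in time as $\delta\to0$. By (10), $2\kappa\le\frac38a\lambda\sqrt{b_\epsilon}$ and $\kappa|x|\le V/3$. Hence $\dot W\le-\kappa V/4+o(1)$.

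Integrate and let $\delta\to0$. The limit $W$ is continuous, with upper Dini derivative at most $-\frac\kappa4(2W/3)^{2/3}$. It therefore vanishes within time $18\sqrt{V(t_0)}/\kappa$ and remains zero. By (7), $V=0$ implies $x=v=0$. ∎

## 4. Proof of the Main Results

### 4.1 Arbitrary graphs

*Proof of Theorem 1.* For item 1, zero initialization gives

$$\gamma\eta_1(t)=\gamma\int_0^te^{-\gamma(t-\tau)}b\mathbf D\sigma(\tau)\,\mathrm d\tau\in b\mathcal Z.$$

The claim follows from $\gamma v=h_1-\gamma\eta_1$ and $|v|^2\le2N\,\mathsf{Err}$.

For item 2, it suffices to treat $\delta>0$ and pass to the limit. Let $\tilde h$ be the Euclidean projection of $h_3$ onto $\frac b6\mathcal Z$, and let $r=h_3-\tilde h$. Define $d_0$ by

$$\dot d_0=\gamma(\tilde h-d_0),\qquad d_0(0)=0.$$

Then $\|d_0\|_{\mathcal G}\le b/6$ and $\|\dot d_0\|_{\mathcal G}\le\gamma b/3$, so $d_0$ satisfies (3) with $\epsilon=\frac12$. Since $\dot d=\gamma(h_3-d)$, the remainder $g=d-d_0$ obeys $\dot g=\gamma(r-g)$. Lemma 2 and Young's inequality give

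$$\dot V\le-\tfrac\gamma4V+\tfrac4\gamma|g|^2+CN\sqrt\delta,\qquad\tfrac{\mathrm d}{\mathrm dt}|g|^2\le-\gamma|g|^2+\gamma|r|^2.$$

Thus $Y=V+6|g|^2/\gamma^2$ satisfies

$$\dot Y\le-\tfrac\gamma4Y+\tfrac6\gamma|r|^2+CN\sqrt\delta,\qquad Y(0)\le C\big(N+N\,\mathsf{Err}(0)+|d(0)|^2\big).$$

Moreover, $e_1=y+a\nabla U$ and $|\nabla U|^2\le2\Delta\|w\|_1\le4\Delta V/b$. Together with (7), this gives $N\,\mathsf{Err}\le8(1+a^2\Delta/b)V$. Integrating the inequality for $Y$ proves item 2.

For item 3, take $d_0=d$ and $g=0$. Letting $\delta\to0$ in (9) gives $V(t)\le V(0)e^{-\epsilon\gamma t}$. Apply Lemma 3 from the first time at which $18\sqrt V/\kappa\le2/(\epsilon\gamma)$. This proves the claim with

$$T_*=\frac2{\epsilon\gamma}\Big(1+\log^+\frac{9\epsilon\gamma\sqrt{V(0)}}\kappa\Big).\tag{11}$$

Conversely, if $v=0$ on an open interval, then (4) and continuity of $d$ give $d\in b\mathcal Z$ there. ∎

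### 4.2 Flows on grids

For a subset $A$ of the grid, let $\partial^*A$ be its edge boundary in $\mathbb Z^m$. Call $A$ *solid* if both $A$ and $\mathbb Z^m\setminus A$ are connected. Define the seminorms

$$M(q)=\max_{\emptyset\ne A\subseteq\mathcal V}\frac{|q(A)|}{|\partial^*A|},\qquad M_i(q)=\max_{i\in A\subseteq\mathcal V,\ A\text{ solid}}\frac{|q(A)|}{|\partial^*A|},$$

and put $c_m=2m+3$.

**Lemma 4.**

1. *$M(q)=\max_iM_i(q)\le|q|$.*
2. *For $q\in\mathcal X$, $M(q)\le\|q\|_{\mathcal G}\le c_mM(q)$.*
3. *If $A$ and $\mathcal V\setminus A$ are nonempty and connected, then one of them, say $B$, is solid and satisfies $|\partial^*B|\le c_m|\partial A|$.*

*Proof.* Split a set into components, and write each component as its filled version minus its holes. This expresses its indicator as a signed sum of indicators of solid sets, whose boundaries partition the original boundary. Hence $M=\max_iM_i$. The lattice isoperimetric inequality gives $|\partial^*A|\ge|A|^{1/2}$, which proves item 1.

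Let $|A|\le N/2$, so that $|\partial A|\ge|A|/n$ (Bollobás and Leader, 1991). Each axis-parallel grid line meeting $A$ contributes at most two edges to $\partial^*A\setminus\partial A$. At most $|\partial A|$ such lines also meet $\mathcal V\setminus A$, and at most $m|A|/n$ lie inside $A$. Thus $|\partial A|\le|\partial^*A|\le c_m|\partial A|$. Since $q(A)=-q(\mathcal V\setminus A)$, item 2 follows.

For item 3, let $A$ be the smaller side. If $\mathcal V\setminus A$ touches a face of the grid, then $A$ is solid and we take $B=A$. Otherwise $B=\mathcal V\setminus A$ is solid and $\partial^*B=\partial A$. ∎

**Lemma 5.** *For large $N$, both $\mathbb EM(\xi)$ and $\omega_N:=\mathbb E\|\mathbf P\xi\|_{\mathcal G}$ lie between $c(\log N)^{1/\theta}$ and $C(\log N)^{1/\theta}$. Moreover,*

$$\mathbb P\big(\big|\|\mathbf P\xi\|_{\mathcal G}-\omega_N\big|>t\big)\le2e^{-t^2/(2c_m^2)}.\tag{12}$$

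*Proof.* For $m=2$, the estimate of $\mathbb EM(\xi)$ is Lemma A2. For $m\ge3$, singletons give the lower bound. Lemma A1, Gaussian concentration and a union bound over $i$ give the upper bound.

By Lemma 4, $|M(\mathbf P\xi)-M(\xi)|\le|\xi-\mathbf P\xi|$, whose mean is at most one. Item 2 of that lemma transfers the estimate to $\omega_N$. Inequality (12) is Gaussian concentration for a $c_m$-Lipschitz function. ∎

The next result measures the part of the mismatch that cannot be routed. Let

$$\varrho_N(\beta)=\frac1N\,\mathbb E\operatorname{dist}(\mathbf P\xi,\beta\mathcal Z)^2.$$

**Lemma 6.** *For $\beta\ge C$ and all sufficiently large $N$, depending on $\beta$,*

$$e^{-C\beta^\theta}\le\varrho_N(\beta)\le e^{-c\beta^\theta}.$$

*Proof.* Since $\mathcal Z\subset\mathcal X$, replacing $\mathbf P\xi$ by $\xi$ increases $\varrho_N$ by exactly $1/N$. Tile the grid with cubes $Q$ of a fixed size $N_0$. The uncovered fraction tends to zero as $N\to\infty$.

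For the upper bound, Lemma 5 allows $N_0\ge e^{c\beta^\theta}$ with $\omega_{N_0}\le\beta/2$. In each cube, route $\xi|_Q$ minus its mean whenever capacity $\beta$ suffices. Otherwise use the zero flow. By (12) and Cauchy–Schwarz, the expected squared residual per cube is at most $1+CN_0e^{-c\beta^2}$. Dividing by $N_0$ and using $\theta\le2$ gives the bound.

For the lower bound, let $M_Q$ be the seminorm $M$ of the cube, and choose $N_0\le e^{C\beta^\theta}$ with $\mathbb EM_Q(\xi)\ge\beta+1$. Every $q\in\beta\mathcal Z$ has $M_Q(q)\le\beta$. Hence

$$\big|(\xi-q)|_Q\big|\ge(M_Q(\xi)-\beta)_+ .$$

By Jensen's inequality, each cube contributes at least one to the expected squared distance. ∎

*Proof of Theorem 2.* At any fixed time, $h_k$ has the law of $\varsigma_k\mathbf P\xi$, with $\varsigma_k>0$ independent of $t$ and $N$.

For item 1, each of $d$ and $\dot d$ has the form $\mathbf Pu(t)$, where the $u_i$ are i.i.d. stationary Gaussian processes with $C^1$ paths. Sample $[0,N^\ell]$ with spacing $N^{-\ell-2}$. By (12), a union bound and $1/\theta\ge\frac12$, all sampled values of $\|\mathbf Pu\|_{\mathcal G}$ are at most $C(\log N)^{1/\theta}$ with probability tending to one.

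By Markov's inequality, $\int_0^{N^\ell}|\dot u|^2\le N^{\ell+2}$ with probability tending to one. On this event, $u$ moves by at most one in Euclidean norm between samples. Thus (3) holds on $[0,N^\ell]$ with $\epsilon=\frac12$.

Also, $|x(0)|+|v(0)|\le N$ with probability tending to one. For fixed $a$ and large $N$, this gives $V(0)\le bN^3$. Since $\lambda\ge N^{-2}$, we have $1/\kappa\le N^3/\sqrt b$. Formula (11) then gives $T_*\le C\log N$.

For item 2, Theorem 1 shows that $\mathsf{Err}(t)=0$ requires $\|h_1(t)\|_{\mathcal G}\le b$. By Lemma 5, the probability of this event tends to zero if $c$ is small.

For item 3, taking expectations in Theorem 1 gives

$$\mathbb E\,\mathsf{Err}(t)\ge\frac{\varsigma_1^2}{2\gamma^2}\,\varrho_N\Big(\frac b{\varsigma_1}\Big),$$

$$\limsup_{t\to\infty}\mathbb E\,\mathsf{Err}(t)\le\frac{192\,\varsigma_3^2}{\gamma^2}\Big(1+\frac{a^2\Delta}b\Big)\varrho_N\Big(\frac b{6\varsigma_3}\Big)+C_1\sqrt\delta.$$

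Apply Lemma 6, and absorb the constant factors using $b\ge C$. ∎

**Remark 1.** Item 1 and the upper bound in item 3 also hold for independent centered $\zeta_i$ whose derivatives of orders $0$ to $4$ are bounded by a common deterministic constant. Stationarity and identical laws are then unnecessary. Indeed, those proofs use only moment bounds, the upper bound on $\omega_N$ and the upper tail in (12). Symmetrization and contraction give the mean bound, and concentration for convex Lipschitz functions gives the tail (Boucheron et al., 2013).

## 5. Cluster Formation under Fixed Gains

By Theorem 2, fixed gains cannot keep every agent of a growing grid exact. They might still keep most agents in exact agreement. We settle this for constant sensor offsets, with an arbitrary common signal.

**Theorem 3.** *Let the links be ideal and $s_i=s_{\rm c}+\zeta_i$, where the $\zeta_i$ are constant in time and i.i.d. $\mathcal N(0,\varsigma^2)$, $\varsigma>0$. For any $a,b,\gamma>0$, there is almost surely a partition of the grid into connected clusters with the following property. Along every solution, after a finite time, $\hat s_{i,0}(t)=\hat s_{j,0}(t)$ if and only if $i$ and $j$ belong to the same cluster. Write $i\sim j$ in that case.*

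1. *Let $m\ge3$. There are $c,C>0$, depending only on $m$, such that $b\ge C\gamma^2\varsigma$ implies*
$$\mathbb P(i\not\sim j)\le\alpha:=2\exp\Big(-\frac{cb^2}{\gamma^4\varsigma^2}\Big)\qquad\text{for all }N,\ a,\ i,\ j.$$
*The event $\Omega$ that one cluster contains at least $3N/4$ agents has probability at least $1-4\alpha$. The limit $\varepsilon_*$ of $\hat s_{i,0}-\bar s$ on this cluster satisfies $\mathbb E[\varepsilon_*^2\,1_\Omega]\le2\varsigma^2/N$.*

2. *Let $m=2$. For every $a,b$, there is $C'$ independent of $N$ such that*
$$\frac1{N^2}\sum_{i,j}\mathbb P(i\sim j)\le\frac{C'}{\sqrt{\log N}}.$$

The proof has two steps. Lemma 7 identifies the clusters with the level sets of a proximal map. We then use the nonexpansiveness of that map to estimate the flow across cluster boundaries. In this section, $U$ is taken at $\delta=0$.

### 5.1 Convergence to clusters

For constant $d\in\mathcal X$, let $x^*\in\mathcal X$ be the minimizer of the strongly convex function

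$$\Psi(x)=\tfrac{\gamma^2}2|x|^2+a\gamma U(x)+b\|\mathbf D^\top x\|_1-\langle d,x\rangle .$$

**Lemma 7.** *On any connected graph with ideal links, every solution of (4) satisfies $x\to x^*$ and $\dot x\to0$. For almost every $d$, the level sets of $x^*$ are connected, and $x(t)$ is constant on each of them after a finite time.*

*Proof.* Use (5) with $d_0=d$, integrate, and let $\delta\to0$. Then $E=\frac12|\dot x|^2+\Psi(x)$ is nonincreasing and $\int_0^\infty|\dot x|^2<\infty$. In particular, $x$, $\dot x$ and $v$ are bounded.

Equation (4) gives $-\dot v-\gamma\dot x\in\partial\Psi(x)$. Hence the bounded function $K^*=\langle x-x^*,v\rangle-aU(x)-\gamma\langle x,x^*\rangle$ satisfies

$$\dot K^*=|\dot x|^2+\langle x-x^*,\dot v+\gamma\dot x\rangle\le|\dot x|^2-\big(\Psi(x)-\Psi(x^*)\big).$$

So $E-\Psi(x^*)$ is integrable. Being monotone, it tends to zero, which proves the first claim.

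Let $\sigma^*=\operatorname{sign}(\mathbf D^\top x^*)$. Let $S_1,\dots,S_k$ be the components of the graph formed by the edges with $\sigma^*_e=0$. Optimality reads

$$d=\gamma^2x^*+a\gamma\nabla U(x^*)+b\mathbf D\sigma^*+bu,\qquad u\in\textstyle\prod_l\mathcal Z_{S_l},\tag{13}$$

where $\mathcal Z_S$ is the set $\mathcal Z$ of the subgraph induced by $S$.

For fixed $\sigma^*$, the vector $x^*$ ranges over an open subset of a space of dimension $k-1$, and $u$ over a polytope of dimension $N-k$. The right side of (13) is smooth in these variables. Consider the pairs $(x^*,u)$ for which two components have the same value, or $u$ lies on the relative boundary of the polytope. They form a null set, so their image is null in $\mathcal X$. There are finitely many sign patterns. Thus, for almost every $d$, the $S_l$ are the level sets of $x^*$, and each $u|_{S_l}$ has flow norm less than one in its subgraph.

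Fix such a level set $S$, with $|S|\ge2$. For large $t$, every edge leaving $S$ has a fixed nonzero sign. Let $\psi(t)$ be the contribution of these edges to $\nabla U(x)|_S$. It is $C^1$ and convergent, and $\dot\psi\to0$.

Let $\mathbf P_S$ subtract the mean over $S$. The pair $\big(\mathbf P_Sx|_S,\ \mathbf P_S(v|_S-a\psi)\big)$ solves (4) on the induced subgraph, with disturbance

$$\mathbf P_S\big((d-b\mathbf D\sigma^*)|_S-a\gamma\psi-a\dot\psi\big).$$

By (13), this disturbance tends to $bu|_S$. Lemma 3 applies with the constant $d_0=bu|_S$ and a remainder $g\to0$. It gives $\mathbf P_Sx|_S=0$ after a finite time. ∎

### 5.2 The critical dimension

*Proof of Theorem 3.* Here $d=\gamma^2\mathbf P\zeta$ has a density on $\mathcal X$, so Lemma 7 provides the clusters. Moreover, $x^*=\mathbf Pp(\zeta)$, where $p$ is the proximal map of $\gamma^{-2}(a\gamma U+b\|\mathbf D^\top\cdot\|_1)$. Both $p$ and $\mathrm{id}-p$ are odd and $1$-Lipschitz. Optimality gives

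$$q:=\gamma^2(\zeta-p)=\mathbf Df,\qquad f\in a\gamma\lceil\mathbf D^\top p\rfloor^{1/2}+b\operatorname{Sign}(\mathbf D^\top p).\tag{14}$$

*Dimension at least three.* Suppose $p_i>p_j$. Let $S$ be the component of $\{l:p_l\ge p_i\}$ containing $i$. Let $A$ be the component of $\mathcal V\setminus S$ containing $j$. Both $A$ and its complement are connected, and $p$ increases strictly along every edge leaving $A$.

By (14), $|q(A)|\ge b|\partial A|$. Item 3 of Lemma 4 then gives

$$\max\{M_i(q),M_j(q)\}\ge b/c_m.$$

The vector $q/(\gamma^2\varsigma)$ is a centered $1$-Lipschitz function of the standard Gaussian vector $\zeta/\varsigma$. Lemmas A3 and A1 yield

$$\mathbb EM_i(q)\le\tfrac\pi2\gamma^2\varsigma\,\mathbb EM_i(\xi)\le C\gamma^2\varsigma,$$

and the same holds for $M_j$. Gaussian concentration now gives $\mathbb P(i\not\sim j)\le\alpha$. Markov's inequality, applied to the number of agents outside the cluster of a fixed agent, gives $\mathbb P(\Omega)\ge1-4\alpha$.

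For $\zeta,\zeta'\in\Omega$, the two large clusters share at least $N/2$ agents. Thus

$$\sqrt{N/2}\,|\varepsilon_*(\zeta)-\varepsilon_*(\zeta')|\le|\zeta-\zeta'|.$$

The set $\Omega$ is symmetric and $\varepsilon_*$ is odd. Extend $\varepsilon_*$ to $\mathbb R^N$ with the same Lipschitz constant, and take the odd part. The Gaussian Poincaré inequality bounds its second moment by $2\varsigma^2/N$.

*Dimension two.* Almost everywhere, the Jacobian $\mathbf J$ of $p$ is symmetric and satisfies $0\preceq\mathbf J\preceq\mathbf I$. Let $\mathbf Q$ project onto the vectors that are constant on each level set of $p$. Almost everywhere on $\{p_i=p_j\}$, rows $i$ and $j$ of $\mathbf J$ agree. Hence $\mathbf J=\mathbf Q\mathbf J\mathbf Q\preceq\mathbf Q$.

Let $R_{ij}$ denote effective resistance. Summing over the level sets $S$,

$$\operatorname{tr}\big((\mathbf I-\mathbf Q)\mathbf L^+\big)=\sum_S\frac1{2|S|}\sum_{i,j\in S}R_{ij}\ge\frac1{2N}\sum_{i\sim j}R_{ij}.$$

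Gaussian integration by parts, (14) and Cauchy–Schwarz therefore give

$$
\begin{aligned}
\frac{\gamma^2\varsigma^2}{2N}\sum_{i,j}\mathbb P(i\sim j)R_{ij}
&\le\gamma^2\varsigma^2\,\mathbb E\operatorname{tr}\big((\mathbf I-\mathbf J)\mathbf L^+\big)\\
&=\mathbb E\langle f,\mathbf D^\top\mathbf L^+\zeta\rangle\le\varsigma\sqrt{\mathbb E|f|^2\,\operatorname{tr}\mathbf L^+}.
\end{aligned}\tag{15}
$$

Since $|p|\le|\zeta|$, (14) implies $\mathbb E|f|^2\le C'N$. The eigenvalues of the planar grid satisfy $\lambda_{k,l}\ge4(k^2+l^2)/n^2$ for $0\le k,l<n$, so $\operatorname{tr}\mathbf L^+\le CN\log N$.

The Nash-Williams inequality gives $R_{ij}\ge c\log N$ whenever $\|i-j\|_\infty\ge\sqrt n$ (Lyons and Peres, 2016). The remaining pairs form a fraction $O(1/n)$ of all pairs. Substituting these bounds in (15) proves item 2. ∎

**Remark 2.** Combining concentration with the contour estimate of Fisher et al. (1984) follows Ding and Zhuang (2024). Their argument flips the field inside a contour of an Ising configuration. Here the square-root term couples different levels, so we apply a Gaussian comparison directly to the flux $q$. Summing optimality conditions over a level set is standard in total-variation denoising (see, e.g., Zhang, 2026). The planar argument is in the spirit of the matching lower bound of Ajtai et al. (1984).

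## 6. Discussion

The table collects the results for ideal links.

| | $m=2$ | $m\ge3$ |
|---|---|---|
| Order of $b$ in Aldana-López et al. (2026), unit local bounds | $N$ | $N^{1/2+1/m}$ |
| Order of the critical $b$ under Assumption 1 | $(\log N)^{3/4}$ | $(\log N)^{1/2}$ |
| Steady-state mean-square error, fixed $a$ and large fixed $b$ | $e^{-\Theta(b^{4/3})}$ | $e^{-\Theta(b^2)}$ |
| Macroscopic cluster, large fixed $b$ and constant offsets | no | yes |

The exponential reduction in gain comes from independence. If $d$ equals $+1$ on one half of the grid and $-1$ on the other, then $\|d\|_{\mathcal G}\ge n/2$. Polynomial gains are therefore unavoidable in the worst case.

The results have three limitations. First, Theorem 1 needs $\gamma>0$ and one more derivative than the earlier convergence theorem, so it does not contain that theorem. Second, link errors contribute $C_1\sqrt\delta$ to the mean-square error. The earlier bound has the better order $\delta$, but its constant is not shown to be uniform in $N$.

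Third, Theorem 3 is proved only for constant offsets. For time-varying deviations and fixed gains, Theorem 2 gives an exponentially small error. We do not know whether a macroscopic cluster remains in exact agreement in that case.

## 7. Numerical Example

Condition (3) can be evaluated by hand for the example of Aldana-López et al. (2026). It is a ring of five agents with $\gamma=1$, $L=4$, and unit sinusoids of frequencies $1.73$, $0.58$, $1.12$, $0.37$ and $1.95$.

The operator $(\mathrm d/\mathrm dt+1)^2$ maps a unit sinusoid of frequency $\omega$ to one of amplitude $1+\omega^2$. Every cut has at least two edges and a side with at most two agents. The triangle inequality in (2) then gives, for all phases,

$$\|d\|_{\mathcal G}\le3.59,\qquad\|\dot d\|_{\mathcal G}\le5.63 .$$

With ideal links, global finite-time consensus therefore holds for $k_1\ge2.31$ and every $k_0>0$. The earlier certificate requires $k_1>12.4$ and $k_0>3.45$. The smaller gains reported there from simulation are $k_1\approx2.25$ and $k_0\approx1.25$.

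## 8. Conclusions

With positive leakage and smooth signals, the accuracy of the super-twisting distributed differentiator is governed by a capacitated flow problem. For independent Gaussian deviations on grids of dimension at least two, this gives polylogarithmic critical gains and, below them, errors that decay exponentially in a power of the gain. Both laws come with matching lower bounds. For constant Gaussian offsets, three is the lowest of these dimensions in which fixed gains sustain long-range exact agreement.

## Appendix A. Auxiliary Results

We use Gaussian concentration, the Gaussian Poincaré inequality and Gaussian integration by parts in their standard forms (Boucheron et al., 2013). The seminorms $M$ and $M_i$ are those of Section 4.2.

**Lemma A1** (Fisher et al., 1984; see also Ding and Zhuang, 2024). *For $m\ge3$, there is a constant $C$, depending only on $m$, such that $\mathbb EM_i(\xi)\le C$ for every grid and every $i$.*

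**Lemma A2** (Ding and Wirth, 2023). *For $m=2$, there are absolute constants $c,C>0$ such that*

$$c(\log N)^{3/4}\le\mathbb EM(\xi)\le C(\log N)^{3/4}.$$

This is their estimate for the greedy lattice animal normalized by its boundary. The maximum defining $M$ is attained on a connected set. By concentration, allowing both signs and every root adds only $O(\sqrt{\log N})$. The exponent $3/4$ goes back to Leighton and Shor (1989).

**Lemma A3** (Maurey and Pisier; see Pisier, 1986). *If $F:\mathbb R^N\to\mathbb R^N$ is $1$-Lipschitz and $\mathbb EF(\xi)=0$, then $\mathbb E\|F(\xi)\|\le\frac\pi2\mathbb E\|\xi\|$ for every seminorm.*

*Proof.* By approximation, assume that $F$ is smooth. Let $\xi'$ be an independent copy of $\xi$. For each $t$, the vector $\xi\sin t+\xi'\cos t$ and its derivative in $t$ are independent standard Gaussians. Integrating over $[0,\pi/2]$ gives

$$\mathbb E\|F(\xi)\|\le\mathbb E\|F(\xi)-F(\xi')\|\le\tfrac\pi2\,\mathbb E\|\mathbf J_F(\xi)\xi'\|.$$

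Given $\xi$, the last vector is Gaussian with covariance at most $\mathbf I$. Add an independent Gaussian vector that completes the covariance to $\mathbf I$, and apply Jensen's inequality. ∎

## References

- Aizenman, M., Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130.
- Ajtai, M., Komlós, J., Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.
- Aldana-López, R. (2026). Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems. arXiv:2609.12250.
- Aldana-López, R., Aragüés, R., Sagüés, C. (2021). EDCHO: High order exact dynamic consensus. *Automatica* 131.
- Aldana-López, R., Aragüés, R., Sagüés, C. (2022). REDCHO: Robust exact dynamic consensus of high order. *Automatica* 141.
- Aldana-López, R., Pérez-Salesa, I., Gómez-Gutiérrez, D., Aragüés, R., Sagüés, C. (2026). Super-twisting over networks: A Lyapunov approach for distributed differentiation. arXiv:2602.01857.
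- Alvarez, F., Attouch, H., Bolte, J., Redont, P. (2002). A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.* 81.
- Bamieh, B., Jovanović, M., Mitra, P., Patterson, S. (2012). Coherence in large-scale networks: dimension-dependent limitations of local feedback. *IEEE Trans. Autom. Control* 57.
- Ben-Ameur, W., Bianchi, P., Jakubowicz, J. (2016). Robust distributed consensus using total variation. *IEEE Trans. Autom. Control* 61.
- Bollobás, B., Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica* 11.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Coraggio, M., DeLellis, P., di Bernardo, M. (2021). Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling. *Automatica* 129.
- Ding, J., Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* 172.
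- Ding, J., Zhuang, Z. (2024). Long range order for random field Ising and Potts models. *Comm. Pure Appl. Math.* 77.
- Fisher, D., Fröhlich, J., Spencer, T. (1984). The Ising model in a random magnetic field. *J. Stat. Phys.* 34.
- Imbrie, J. (1985). The ground state of the three-dimensional random-field Ising model. *Comm. Math. Phys.* 98.
- Imry, Y., Ma, S. (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35.
- Kia, S., Van Scoy, B., Cortés, J., Freeman, R., Lynch, K., Martínez, S. (2019). Tutorial on dynamic average consensus. *IEEE Control Syst. Mag.* 39.
- Leighton, T., Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9.
- Levant, A. (1998). Robust exact differentiation via sliding mode technique. *Automatica* 34.
- Lyons, R., Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.
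- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Xian, B., Dawson, D., de Queiroz, M., Chen, J. (2004). A continuous asymptotic tracking control strategy for uncertain nonlinear systems. *IEEE Trans. Autom. Control* 49.
- Zhang, T. (2026). Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.
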